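# Saturated Particle Filter in High Dimension: Polynomial Complexity under a Logarithmic Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Saturation produces posterior distributions that are singular and not log-concave, and importance sampling can require exponentially many particles as the dimension grows. This paper considers systems with Gaussian noises, Lipschitz model functions and arbitrary convex constraints. Let $n$ bound the numbers of scalar process noises and measurements. We prove that if the gain from process noise to whitened measurements is at most $c/\sqrt{\log(n/\epsilon)}$, with $c$ universal, then polynomially many model evaluations suffice to sample the posterior. The total variation error is at most $\epsilon$, on average over data generated by the model. No further smoothness, sparsity or log-concavity is assumed. For contractive open-loop systems with a similar gain bound, we obtain a filter whose cost per step and error on bounded Lipschitz functions are uniform in time. When feedback is allowed, no black-box method of polynomial cost improves the gain bound by more than a factor of order $\sqrt{\log\log n}$.**

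## I. INTRODUCTION

Levels, rates and queue lengths cannot leave their physical ranges, and they reach the limits with positive probability. The Saturated Particle Filter (SPF) estimates such variables by using the latest measurement to decide which particles should saturate. Its almost sure convergence for scalar systems is established in [1], where the authors ask which conditions are needed in higher dimension and suggest convexity of the constraints. A version for convex constraints is developed in [2].

Convergence for a fixed model does not show that a large model can be filtered at an acceptable cost. The sample size of importance sampling is typically exponential in the information carried by the data [3], [4]. Block filters avoid this for local interactions with transition densities bounded above and below [5], and tempering does so for product targets [6]. A coupled saturated system need have neither structure.

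Other polynomial-time results also rely on special structure. For linear measurements, the decomposition of [7] yields efficient samplers when an auxiliary density is log-concave [8], [9]. These results allow a constant gain, and for Ising models the corresponding bound is sharp [10]. Nonlinear results concern, for example, smooth inverse problems with a good initial estimate [11] and random polynomial energies [12]. General methods are available when the *log-likelihood* has a small Lipschitz constant [13]. However, for a model with gain $L$ and $n$ measurements, that constant can be of order $L\sqrt n$ even on typical data.

In this paper we show that a gain of order $1/\sqrt{\log n}$ is sufficient for *every* Lipschitz model with Gaussian noises, provided that the data come from the model (Theorem 3). At this gain the data can carry information of order $n/\log n$, far beyond the reach of importance sampling. Convexity enters only by making the saturation nonexpansive. For contractive open-loop systems we deduce a filter with polynomial cost in the dimension, uniformly in time (Theorem 4). For black-box methods, the gain bound is optimal up to a factor of order $\sqrt{\log\log n}$ with feedback, and up to a power of $\log n$ without it (Theorem 5).

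The central estimate, Theorem 2, is a weak Poincaré inequality in the sense of [14]. Its proof has two new ingredients. The first is that a posterior whose curvature at the true state is positive with high probability, throughout the gradual arrival of the data, cannot split into separate modes (Theorem 1). The second is an induction over spatial scales that derives this curvature from the Lipschitz property alone.

Several tools are borrowed. The covariance equation and the control of third moments by a Poincaré inequality come from stochastic localization [15]. Variance decomposition across scales follows [7], [16], [17]. Annealing under weak Poincaré inequalities is analyzed in [12], annealing through noisier measurements appears in [18], and the Metropolis proposal is that of [19].

Section II introduces the model and the tools. Section III passes from local curvature to global mixing, and Section IV proves the Poincaré inequality. Section V contains the algorithms and the lower bounds. Section VI summarizes the results.

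## II. PRELIMINARIES

Throughout, $K$ denotes a universal constant that may change from line to line, while numbered constants are fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for $L^p$ norms, and $\gamma$ for the standard Gaussian measure.

### A. Saturated systems

*Definition 1 (Saturated system):* A *saturated system* in $\mathbb R^d$ is given by a known $x_0$ and

$$x_{k+1}=\Phi_k(x_k,w_k):=\Pi_{C_k(x_k)+\mathcal S_k}\big(F_k(x_k,w_k)\big),\tag{1}$$

$$y_k=h_k(x_k)+v_k.\tag{2}$$

Here $\mathcal S_k$ is a nonempty closed convex set, $\Pi$ is the Euclidean projection, and $w_k,v_k$ are independent standard Gaussian vectors of dimension at most $d$. The system is *contractive* if every $h_k$ is $\ell_h$-Lipschitz and, for some $\lambda<1$,

$$|\Phi_k(x,w)-\Phi_k(x',w')|\le\lambda|x-x'|+|w-w'|.\tag{3}$$

Its *gain* is then $\Gamma:=\ell_h/(1-\lambda)$. The law of $x_k$ given $y_1,\dots,y_k$ is denoted by $\pi_{k|k}$.

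For $d=1$ and $\mathcal S_k=(-\infty,0]$, equation (1) is the recursion $\min(F_k,C_k)$ of [1]. The unit coefficient in (3) is a choice of scale for the state.

*Lemma 1:* Suppose that $|F_k(x,w)-F_k(x',w')|\le\lambda_F|x-x'|+|w-w'|$ and that $C_k$ is $\lambda_C$-Lipschitz. Then the inequality in (3) holds with $\lambda=(\lambda_F^2+\lambda_C^2)^{1/2}$.

*Proof:* By convexity, $\mathcal R=2\Pi_{\mathcal S}-\mathrm{id}$ is nonexpansive. Since $\Pi_{c+\mathcal S}(u)=\frac12(u+c+\mathcal R(u-c))$, increments $\Delta u,\Delta c$ change the projection by at most

$$\tfrac12\big(|\Delta u+\Delta c|+|\Delta u-\Delta c|\big)\le\big(|\Delta u|^2+|\Delta c|^2\big)^{1/2}.$$

The claim follows from the triangle inequality in $\mathbb R^2$. ■

### B. Lipschitz experiments

We treat the process noise as the unknown, which removes the singularities of the state distribution.

*Definition 2 (Experiment):* An *experiment* of size $n\ge2$ consists of $w\sim\gamma$ in $\mathbb R^n$ and $r$ measurement blocks, of total dimension at most $n$,

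$$y_i=f_i(w,y_1,\dots,y_{i-1})+v_i,\qquad i=1,\dots,r.\tag{4}$$

The $v_i$ are standard Gaussian, independent of each other and of $w$. Each $f_i$ is Borel and $\ell_i$-Lipschitz in $w$. The *gain* is $L:=(\sum_i\ell_i^2)^{1/2}$. With $f$ the stacked map, the posterior is

$$\pi_y(dw)\propto\exp\big(-\tfrac12|y-f(w,y)|^2\big)\gamma(dw).\tag{5}$$

The experiment is *bounded* if $|f|\le\sqrt n$ everywhere.

By (3) and Young's convolution inequality, any finite record of a contractive system is a one-block experiment with gain at most $\Gamma$. Several blocks are needed only under feedback, that is, when the model functions depend on earlier measurements.

*Definition 3 (Truncation):* Let $a\ge1$ and $L^2a\le1/18$. Subtract $f_i(0,y_1,\dots,y_{i-1})$ from $y_i$ and from $f_i$. This is an invertible change of the data, after which $f(0,y)=0$. The *truncation at level $a$* then replaces the argument $w$ of $f$ by its projection on the centered ball of radius $2\sqrt{n+a}+1$.

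Truncation does not increase the gain. It gives a bounded experiment, because $9L^2(n+a)\le n$.

*Definition 4 (Gradual disclosure):* For $u\in[0,1]$, let $Y_i(u)$ be $uy_i$ plus an independent standard Brownian bridge. For $t\in[0,r]$, put $u_i=\min(1,(t-i+1)_+)$ and let $\mathcal F_t$ be generated by the paths $Y_i$ on $[0,u_i]$.

Under the model, $Y_i(u)-uf_i$ is a Brownian motion. Hence the law of $w$ given $\mathcal F_t$ is $\pi_t\propto\Lambda_t\gamma$, where

$$\Lambda_t(w)=\exp\sum_{i=1}^r\Big(\langle Y_i(u_i),f_i\rangle-\tfrac12u_i|f_i|^2\Big).\tag{6}$$

This is the posterior of the *stopped experiment*, which has the maps $\sqrt{u_i}f_i$. Stopping preserves boundedness and does not increase the gain.

### C. Tools from stochastic analysis

A standard Gaussian vector $G$ of dimension at most $n$ satisfies

$$\mathbb P\big(|G|>2\sqrt{n+u}\big)\le e^{-u}.\tag{7}$$

The measure $\gamma$, and also $\gamma$ conditioned on a convex set, satisfies $\operatorname{Var}g\le\|\nabla g\|_2^2$ [20].

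Call a probability measure $\mu=e^{-U}dz$ *regular* if $U$ is a positive definite quadratic form plus a function that is bounded together with all its derivatives. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For smooth $g$ with bounded derivatives, Bochner's formula [20] reads

$$\|\mathcal Lg\|_2^2=\|\nabla^2g\|_2^2+\int\nabla^2U(\nabla g,\nabla g)\,d\mu,\tag{8}$$

where $\nabla^2g$ is measured in the Frobenius norm.

For a bounded experiment and a polynomial $g$, the filtering equation [21] is

$$d\pi_t(g)=\operatorname{Cov}_{\pi_t}(g,f_i)\,dI_t,\qquad t\in[i-1,i],\tag{9}$$

where the innovation $I$ is a Brownian motion.

Let $M=\int\sum_lT^l\,dI^l$ with adapted symmetric $n\times n$ matrices $T^l$, and let $Q=\int\sum_l(T^l)^2dt$. The continuous form of the matrix Freedman inequality [22] is

$$\mathbb P\big(\lambda_{\max}(M)\ge u,\ \|Q\|\le\sigma^2\big)\le ne^{-u^2/(2\sigma^2)}.\tag{10}$$

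Indeed, $\operatorname{tr}\exp(\vartheta M-\vartheta^2Q/2)$ is a supermartingale, by Itô's formula and the bound $D^2\operatorname{tr}e^X[H,H]\le\operatorname{tr}(e^XH^2)$.

A *test function* is a Borel function $\phi(w,y)$ with $|\phi|\le1$. Whenever $\nabla\phi$ appears, $\phi$ is locally Lipschitz in $w$ and the gradient is taken in $w$. The suprema below range over subsets of fixed separable Gaussian $L^2$ or Sobolev spaces, so near-maximizers can be selected measurably after completing the $\sigma$-fields. In particular, an inequality that holds in expectation for every test function also holds with the supremum inside the expectation.

*Lemma 2:* In a bounded experiment, let $u\ge1$ and divide each interval $[i-1,i]$ into $\lceil100n(n+u)\rceil$ equal steps. For each step $[t,t']$, with probability at least $1-e^{-u}$,

$$\sup_w|\log\Lambda_{t'}(w)-\log\Lambda_t(w)|\le1/3.$$

On this event, the density ratio of the two posteriors lies in $[1/2,2]$. The same holds for the posteriors of any variable on which the data depend only through $w$.

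*Proof:* The increment is at most $\sqrt n\,|\Delta B|+\frac32n(t'-t)$, where $\Delta B$ is the Brownian increment. By (7), this is at most $0.215$ with the stated probability. Finally, $e^{2/3}<2$. ■

## III. FROM LOCAL CURVATURE TO GLOBAL MIXING

### A. Motivation

A distribution can be strongly log-concave at almost every sampled point and still have distant modes. A mixture of two well separated Gaussians is an example. A posterior, however, is the endpoint of a martingale that starts from the prior. We show that local curvature makes the mass outside the principal mode almost a supermartingale. Since this mass is initially negligible, it remains so.

### B. Theoretical results

Fix $\kappa\in[1/2,2]$. For a regular measure $\mu=e^{-U}dz$, define the curvature defect

$$\beta(\mu):=\big\|(\kappa-\lambda_{\min}\nabla^2U)_+\big\|_{L^2(\mu)}.\tag{11}$$

*Lemma 3:* There is a universal $b_0>0$ with the following property. Let $\beta(\mu)\le b$ with $0<b\le b_0$, and let $g\in W^{1,2}(\mu)$ take values in a closed subinterval of $[-1,1]$. Then there is $g^\circ$, with the same mean and with values in that interval, such that

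$$\|\nabla g^\circ\|_2\le4b,\qquad\|g-g^\circ\|_2\le\kappa^{-1/2}\|\nabla g\|_2+\sqrt b.\tag{12}$$

*Proof:* First let $g$ be smooth with bounded derivatives. Integration by parts gives

$$\int|\nabla g|^4d\mu=-\int g\Big(|\nabla g|^2\mathcal Lg+2\nabla^2g(\nabla g,\nabla g)\Big)d\mu,$$

so $\|\nabla g\|_4^2\le\|\mathcal Lg\|_2+2\|\nabla^2g\|_2$. Combining this with (8), we obtain

$$\kappa\|\nabla g\|_2^2\le\|\mathcal Lg\|_2^2-\|\nabla^2g\|_2^2+b\|\nabla g\|_4^2\le\big(\|\mathcal Lg\|_2+b\big)^2.$$

Apply this to $g_u=e^{u\mathcal L}g$, and put $p(u)=\|\nabla g_u\|_2$. Then

$$pp'=-\|\mathcal Lg_u\|_2^2\le-(\sqrt\kappa\,p-b)_+^2\le-\kappa p^2+2\sqrt\kappa\,bp.$$

Therefore $p(u)\le e^{-\kappa u}p(0)+3b$. By approximation, this bound holds for every $g$ in the statement.

If $p(0)>2$, take $g^\circ=\mu(g)$. Otherwise take $g^\circ=g_T$ with $T=2\log(2/b)$, so that $p(T)\le4b$. By the spectral theorem,

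$$\|g-g_T\|_2^2\le\|g\|_2^2-\|g_T\|_2^2=2\int_0^Tp(u)^2du.$$

The square root of the last expression is at most $\kappa^{-1/2}p(0)+3b\sqrt{2T}$. This gives (12) when $b_0$ is small. ■

*Theorem 1 (Local curvature implies global mixing):* Let $z\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. Let $\mathcal G_0\subset\dots\subset\mathcal G_J$ be $\sigma$-fields, with $J\ge1$ and $\mathcal G_0$ trivial, and suppose that the laws $\mu_j$ of $z$ given $\mathcal G_j$ are regular. Assume that for some $\delta>0$ and every $j$,

$$\mathbb E\beta(\mu_j)^2\le\delta,\qquad\mathbb P\big(\tfrac12\mu_j\le\mu_{j+1}\le2\mu_j\big)\ge1-\delta.\tag{13}$$

Then

$$\mathbb E\sup_{|g|\le1}\Big(\operatorname{Var}_{\mu_J}g-\kappa^{-1}\mu_J(|\nabla g|^2)\Big)\le K\sqrt J\,\delta^{1/10}.\tag{14}$$

*Proof:* Put $b=\delta^{2/5}$. We may assume that $b\le b_0$ and $\sqrt b\le1/400$, since otherwise (14) is trivial. Call $g$ a *pocket* of $\mu$ if

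$$0\le g\le1,\qquad\|\nabla g\|_{L^2(\mu)}\le4b,\qquad\mu(g>0)\le1/2.$$

Let $\eta(\mu)$ be the supremum of $\mu(g)$ over all pockets, and write $\eta_j=\eta(\mu_j)$.

*Step 1: two consequences of Lemma 3.* Suppose that $\beta(\mu)\le b$, $0\le g\le1$ and $\|\nabla g\|_2\le6\sqrt b$. Then $\|g-g^\circ\|_2\le10\sqrt b$. If $c$ is a median of $g^\circ$, both $(g^\circ-c)_+$ and $(c-g^\circ)_+$ are pockets. Hence

$$\min\{\mu(g=0),\mu(g=1)\}\le\mu(|g-c|)\le2\eta(\mu)+10\sqrt b.\tag{15}$$

If in addition $\mu(g>0)\le1/4$, Chebyshev's inequality shows that $(g^\circ-20\sqrt b)_+$ is a pocket. In that case

$$\mu(g)\le\eta(\mu)+20\sqrt b.\tag{16}$$

*Step 2: a new pocket is almost contained in the old one.* Choose, measurably with respect to $\mathcal G_j$, a pocket $g_j$ of $\mu_j$ with $\mu_j(g_j)\ge\eta_j-\sqrt b$. Let $E_j$ be the event that $\beta(\mu_j)\le b$ and $\frac12\mu_j\le\mu_{j+1}\le2\mu_j$. By (13), $\mathbb P(E_j^c)\le2\sqrt b$.

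Assume that $E_j$ occurs and that $\eta_j\le1/20$. Every pocket $g$ of $\mu_j$ or of $\mu_{j+1}$ satisfies $\|\nabla g\|_{L^2(\mu_j)}\le6b$ and $\mu_j(g=0)\ge1/4$. Applying (15) to $\min(g/\sqrt b,1)$, we find that $\mu_j(g\ge\sqrt b)\le1/8$.

Now let $g$ be any pocket of $\mu_{j+1}$. The function $(\max(g,g_j)-\sqrt b)_+$ is positive on a set of $\mu_j$-measure at most $1/4$, and its gradient has norm at most $12b$. By (16), $\mu_j(\max(g,g_j))\le\eta_j+21\sqrt b$. Consequently $\mu_j((g-g_j)_+)\le22\sqrt b$. Passing to $\mu_{j+1}$ and taking the supremum over $g$ gives

$$\eta_{j+1}\le\mu_{j+1}(g_j)+44\sqrt b.\tag{17}$$

*Step 3: the martingale property.* Since $g_j$ is chosen using $\mathcal G_j$ only,

$$\mathbb E[\mu_{j+1}(g_j)\mid\mathcal G_j]=\mu_j(g_j)\le\eta_j.$$

Let $\tau$ be the first index with $\eta_j>1/20$. From (17) we get $\mathbb E\eta_{(j+1)\wedge\tau}\le\mathbb E\eta_{j\wedge\tau}+46\sqrt b$.

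A pocket satisfies $\mu(g)^2\le\operatorname{Var}_\mu g$, so the Gaussian Poincaré inequality gives $\eta_0\le4b$. Since $\eta_J\le20\eta_{J\wedge\tau}$, we conclude that $\mathbb E\eta_J\le KJ\sqrt b$.

*Step 4: conclusion.* Suppose that $\beta(\mu_J)\le b$ and $|g|\le1$. Splitting $(1+g^\circ)/2$ at a median gives $\operatorname{Var}g^\circ\le8\eta_J$. By (12), and because $\operatorname{Var}g\le1$,

$$\operatorname{Var}g\le\kappa^{-1}\|\nabla g\|_2^2+2\sqrt b+2\sqrt{8\eta_J}.$$

Taking expectations and adding $\mathbb P(\beta(\mu_J)>b)\le\sqrt b$ proves (14). ■

## IV. POINCARÉ INEQUALITY FOR THE POSTERIOR UNDER SMALL GAIN

### A. Motivation

A Lipschitz likelihood has no curvature bound, so Theorem 1 cannot be applied to $w$ directly. We therefore split $w=z+\sqrt s\,\xi$, where $z\sim\mathcal N(0,(1-s)I)$ and $\xi\sim\gamma$ are independent. Given $z$, the estimation of $\xi$ is an experiment with the smaller gain $\sqrt sL$. Its posterior covariance determines the curvature of the posterior of $z$. This allows an induction on the gain.

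### B. Theoretical results

The size $n$ is fixed in this section.

*Definition 5 (Property $\mathsf P$):* We say that $\mathsf P(L,a)$ holds if every bounded experiment of gain at most $L$ satisfies, for all test functions,

$$\mathbb E\operatorname{Var}(\phi\mid y)\le4\,\mathbb E|\nabla\phi|^2+e^{-a}.\tag{18}$$

Inequality (18) suggests a covariance bound of about $4$. The next lemma improves this to nearly $1$.

*Lemma 4:* If $\mathsf P(L,a)$ holds, every bounded experiment of gain at most $L$ satisfies

$$\mathbb E\Big(\|\operatorname{Cov}(w\mid y)\|-1-K_1L\sqrt a\Big)_+^2\le Kn^4e^{-a/4}.\tag{19}$$

*Proof:* At time $t$, write $f$ for the block being disclosed and $\ell_t$ for its Lipschitz constant, so that $\int_0^r\ell_t^2dt\le L^2$. A bar denotes centering under $\pi_t$. By (9) and Itô's formula, $\Sigma_t=\operatorname{Cov}_{\pi_t}(w)$ satisfies

$$d\Sigma_t=\sum_lT^l_t\,dI^l_t-\operatorname{Cov}_{\pi_t}(w,f)\operatorname{Cov}_{\pi_t}(f,w)\,dt,\qquad T_t^l=\pi_t\big(\bar f^{\,l}\,\bar w\bar w^{\mathsf T}\big),$$

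where $l$ runs over the coordinates of $f$. In the notation of (10), we thus have $\Sigma_r\preceq I+M$. It remains to bound $Q$.

Let $\delta_t\in[0,1]$ be the supremum of $\operatorname{Var}_{\pi_t}\phi-4\pi_t(|\nabla\phi|^2)$ over $|\phi|\le1$. Applying (18) to the stopped experiment gives $\mathbb E\delta_t\le e^{-a}$. Clipping a locally Lipschitz function $g$ at $\pm u$ changes it by at most $g^2/u$. Its standard deviation under $\pi_t$ is therefore at most $2\|\nabla g\|_2+u\sqrt{\delta_t}+\|g\|_4^2/u$. Optimizing over $u$ yields

$$\operatorname{sd}(g)\le2\|\nabla g\|_2+2\delta_t^{1/4}\|g\|_4.\tag{20}$$

Put $m_t=\max(1,\|\bar w\|_8)$ and $\omega_t=\delta_t^{1/4}m_t^2$, and note that $\|\bar f\|_8\le2\ell_tm_t$. For unit vectors $e$, (20) gives

$$\operatorname{sd}(e^{\mathsf T}w)\le2+2\omega_t,\qquad\operatorname{sd}(e^{\mathsf T}f)\le\ell_t(2+4\omega_t).$$

For a matrix $B$ of Frobenius norm one, let $g_B=\bar f^{\mathsf T}B\bar w$. Then $|\nabla g_B|\le\ell_t|B\bar w|+|B^{\mathsf T}\bar f|$, so the preceding bounds give $\|\nabla g_B\|_2\le\ell_t(4+6\omega_t)$. Moreover, $\|g_B\|_4\le2\ell_tm_t^2$. By (20), $\operatorname{sd}(g_B)\le16\ell_t(1+\omega_t)$. Hence

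$$\Big(\sum_l|T_t^le|^2\Big)^{1/2}=\sup_B\operatorname{Cov}_{\pi_t}(e^{\mathsf T}w,g_B)\le32\,\ell_t(1+\omega_t)^2.$$

It follows that $\|Q\|\le KL^2+K\int_0^r\ell_t^2\omega_t^4dt$.

By Jensen's inequality, $\mathbb Em_t^{16}\le Kn^8$, and so $\mathbb E\omega_t^4\le Kn^4e^{-a/2}$. Markov's inequality now gives $\|Q\|\le KL^2$ outside an event of probability $Kn^4e^{-a/2}$. By (10), for a suitable $K_1$,

$$\mathbb P\big(\|\Sigma_r\|>1+K_1L\sqrt a\big)\le Kn^4e^{-a/2}.$$

Since $\mathbb E\|\Sigma_r\|^4\le\mathbb E|w|^8\le Kn^4$, the Cauchy–Schwarz inequality proves (19). ■

*Lemma 5:* Let $s=2^{-21}$. There is a universal $K_2$ such that the following holds for all sufficiently large $A$ and sufficiently small $c_0$. If $a\ge A\log n$, $L^2a\le c_0$ and $\mathsf P(\sqrt sL,128a)$ holds, then every bounded experiment of gain at most $L$ satisfies

$$\mathbb E\operatorname{Var}(\phi\mid y)\le\frac{1+K_2L\sqrt a}{s}\,\mathbb E\operatorname{Var}(\phi\mid z,y)+e^{-2a}\tag{21}$$

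for all test functions, where $w=z+\sqrt s\,\xi$.

*Proof:* Let $\mu_t=e^{-U_t}dz$ be the law of $z$ given $\mathcal F_t$. Its density with respect to the prior is proportional to a Gaussian convolution of $\Lambda_t$. Since $\Lambda_t$ is bounded above and below by positive constants, $\mu_t$ is regular. With $\Sigma_t(z)=\operatorname{Cov}(\xi\mid z,\mathcal F_t)$, differentiation gives

$$\nabla^2U_t(z)=\frac{I}{1-s}+\frac{I-\Sigma_t(z)}s.\tag{22}$$

Put

$$\zeta=\frac{K_1L\sqrt a}{128},\qquad X_t=\big(\|\Sigma_t(z)\|-1-\zeta\big)_+,\qquad\kapp=\frac1{1-s}-\frac\zeta s .$$

For small $c_0$, this value, which we take as $\kappa$, lies in $[1/2,2]$. Conditionally on $z$, the stopped experiment for $\xi$ is bounded and has gain at most $\sqrt sL$. Lemma 4 therefore gives $\mathbb EX_t^2\le Kn^4e^{-32a}$. By (22), $\mathbb E\beta(\mu_t)^2\le s^{-2}\mathbb EX_t^2$.

Use the grid of Lemma 2 with $u=32a$. The hypotheses of Theorem 1 then hold with $\delta=Kn^4e^{-32a}$ and $J\le Kn^2(n+a)$.

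For each $y$, let $g(z)=\mathbb E[\phi\mid z,y]$. Then $\nabla g=s^{-1/2}\operatorname{Cov}(\xi,\phi\mid z,y)$, so

$$|\nabla g|^2\le s^{-1}\big((1+\zeta)\operatorname{Var}(\phi\mid z,y)+X_r\big).$$

The law of total variance and (14) give

$$\mathbb E\operatorname{Var}(\phi\mid y)\le\Big(1+\frac{1+\zeta}{\kappa s}\Big)\mathbb E\operatorname{Var}(\phi\mid z,y)+K(n+a)^2e^{-3a}.$$

The coefficient equals $1/s$ at $\zeta=0$ and has a universally bounded derivative in $\zeta$ while $\kappa\ge1/2$. The last term is at most $e^{-2a}$ when $A$ is large. ■

*Lemma 6:* If $L(n+2a+2)\le1/25$, every bounded experiment of gain at most $L$ satisfies $\mathbb E\operatorname{Var}(\phi\mid y)\le2\mathbb E|\nabla\phi|^2+e^{-2a}$.

*Proof:* Let $\mathcal B$ be the centered ball of radius $\rho=2\sqrt{n+2a+2}$. If $|y|\le\rho+\sqrt n$, the log-likelihood is $2\rho L$-Lipschitz. Its oscillation on $\mathcal B$ is then at most $4\rho^2L<\log2$. Comparison with $\gamma$ conditioned on $\mathcal B$ gives

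$$\operatorname{Var}_{\pi_y}\phi\le2\pi_y(|\nabla\phi|^2)+4\pi_y(\mathcal B^c).$$

By (7), the last term and the excluded values of $y$ contribute at most $5e^{-2a-2}$ in expectation. ■

*Theorem 2 (Weak Poincaré inequality):* There are universal $A,c_0>0$ such that, if $a\ge A\log n$ and $L^2a\le c_0$, every experiment of size $n$ and gain at most $L$ satisfies

$$\mathbb E\operatorname{Var}(\phi\mid y)\le8\,\mathbb E|\nabla\phi|^2+13e^{-a}\tag{23}$$

for all test functions. If the experiment is bounded, then for every $\theta\in(0,1)$ and the splitting $w=z+\sqrt\theta\,\xi$,

$$\mathbb E\operatorname{Var}(\phi\mid y)\le K\theta^{-1}\,\mathbb E\operatorname{Var}(\phi\mid z,y)+e^{-a}.\tag{24}$$

*Proof:* Put $L_j=s^{j/2}L$ and $a_j=128^ja$. Then $L_j\sqrt{a_j}=128^{-j}L\sqrt a$ and $L_j(n+a_j)\to0$. For small $c_0$ and large $A$, we have for every $j\ge0$

$$\prod_{i\ge0}\big(1+K_2L_i\sqrt{a_i}\big)\le2,\qquad2\sum_{i\ge0}s^{-i}e^{-2a_{j+i}}\le e^{-a_j}.$$

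We claim that $\mathsf P(L_j,a_j)$ holds for all $j$. Lemma 6 applies at all levels from some $j^*$ onwards. Let $j<j^*$, and assume the claim at all levels greater than $j$.

Take a bounded experiment of gain at most $L_j$. Represent $w$ as the value at time $1$ of a Brownian motion, and let $z_i$ be its value at time $1-s^i$. Given $z_i$, the experiment for $s^{-i/2}(w-z_i)$ has gain at most $L_{j+i}$. Apply Lemma 5 conditionally on $z_0,z_1,\dots$ in turn. By the Markov property, for every $i$,

$$\mathbb E\operatorname{Var}(\phi\mid y)\le2s^{-i}\,\mathbb E\operatorname{Var}(\phi\mid z_i,y)+2\sum_{l<i}s^{-l}e^{-2a_{j+l}}.\tag{25}$$

For $i=j^*-j$, Lemma 6 bounds the expectation on the right by $2s^i\mathbb E|\nabla\phi|^2+e^{-2a_{j^*}}$. This proves $\mathsf P(L_j,a_j)$, and hence the claim.

For (24), use (25) with $j=0$ and $s^i\le\theta<s^{i-1}$. Realize $z$ as the Brownian motion at time $1-\theta$. Conditioning on $z$ instead of $z_i$ can only increase the expected variance.

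For (23), center the data as in Definition 3, and let $\tilde{\mathbb E}$ refer to the truncation at level $a$. Put $\rho=2\sqrt{n+a}$. The original and truncated laws of $(w,y)$ coincide on $\{|w|\le\rho+1\}$. Let $\chi(w)=\min(1,(\rho+1-|w|)_+)$. Using $\tilde{\mathbb E}[\chi\phi\mid y]$ as a predictor of $\phi$, and then $\mathsf P(L,a)$ and (7), we obtain

$$\mathbb E\operatorname{Var}(\phi\mid y)\le\tilde{\mathbb E}\operatorname{Var}(\chi\phi\mid y)+4e^{-a}\le4\tilde{\mathbb E}|\nabla(\chi\phi)|^2+5e^{-a}\le8\mathbb E|\nabla\phi|^2+13e^{-a}.$$

■

## V. THE ANNEALED SPF

### A. New sampling procedure

Algorithm 1 discloses the data gradually and moves the noise sequence after each disclosure. The simulated dynamics decide which constraints are active, so no saturation probabilities have to be computed.

**Algorithm 1** Annealed posterior sampling

> **Input:** an experiment, its data $y$, and a level $a$
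>
> 1. Truncate the experiment at level $a$.
> 2. Draw the paths of Definition 4 on the grid $t_0<\dots<t_J$ of Lemma 2, with $u=a$.
> 3. Set $\theta=1/(128(n+a)^2)$ and $R=\lceil K_3a/\theta\rceil$. Draw $w\sim\gamma$.
> 4. **for** $j=1,\dots,J$, **repeat** $R$ times:
>    - Draw $G\sim\gamma$ and set $w'=(1-\theta)w+\sqrt{\theta(2-\theta)}\,G$.
>    - Replace $w$ by $w'$ with probability $\frac12\min\big(1,\Lambda_{t_j}(w')/\Lambda_{t_j}(w)\big)$.
>
> **Output:** $w$

*Theorem 3 (Polynomial-time posterior sampling):* There are universal $c_1,K_3,K_4>0$ with the following property. Let $0<\epsilon\le1/2$, and consider an experiment of size $n$ with $r$ blocks and

$$L^2\log(n/\epsilon)\le c_1.$$

With $a=K_4\log(n/\epsilon)$, Algorithm 1 uses at most $Kr(n+a)^4a$ evaluations of $f$. The law $\nu_y$ of its output satisfies

$$\mathbb E\|\nu_y-\pi_y\|_{\rm TV}\le\epsilon,$$

where the expectation is over data generated by (4).

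*Proof:* The number of Metropolis steps is $JR$, which gives the cost. For the error, suppose first that the data come from the truncated experiment.

Fix $j$, and let $y,v$ temporarily denote the data and noise of the experiment stopped at $t_j$. The proposal amounts to drawing $z$ given $w$ from the splitting $w=z+\sqrt\theta\xi$, and then setting $w'=z+\sqrt\theta\xi'$ with a fresh $\xi'$. It is reversible for $\gamma$. Thus the lazy Metropolis kernel $P_j$ is reversible for $\pi_{t_j}$ and positive semidefinite. Its Dirichlet form is

$$\mathcal D_j(\phi)=\tfrac14\mathbb E\Big[\min\Big(1,\frac{\Lambda_{t_j}(w')}{\Lambda_{t_j}(w)}\Big)\big(\phi(w)-\phi(w')\big)^2\ \Big|\ y\Big].$$

Outside an event of probability $2e^{-a}$, we have $|v|\le2\sqrt{n+a}$ and $|w-w'|\le1/(4\sqrt{n+a})$. As $L\le1$, the likelihood ratio is then at least $e^{-1/2-1/32}>1/2$. Moreover, $w$ and $w'$ are independent given $(z,y)$. Hence

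$$\mathbb E\mathcal D_j(\phi)\ge\tfrac18\mathbb E\operatorname{Var}(\phi\mid z,y)-e^{-a}.$$

By (24), for a suitable $K_3$ and all $|\phi|\le1$,

$$\operatorname{Var}_{\pi_{t_j}}\phi\le K_3\theta^{-1}\mathcal D_j(\phi)+\delta_j,\qquad\mathbb E\delta_j\le K\theta^{-1}e^{-a}.\tag{26}$$

Positivity gives $\operatorname{Var}(P_j\phi)\le\operatorname{Var}\phi-\mathcal D_j(\phi)$. Iterating with (26), we get $\operatorname{Var}(P_j^R\phi)\le e^{-a}+\delta_j$.

On the event of Lemma 2 we may take $\phi=\frac12d\pi_{t_{j-1}}/d\pi_{t_j}$. By reversibility,

$$\|\pi_{t_{j-1}}P_j^R-\pi_{t_j}\|_{\rm TV}\le(e^{-a}+\delta_j)^{1/2}.$$

Markov kernels contract total variation, so these errors add. After averaging over the bridges and the data, the total is at most $KJ\theta^{-1/2}e^{-a/2}$.

Finally, the mean conditional total variation equals the total variation between the joint laws of (output, data) and (noise, data). Truncation changes each of these laws by at most $e^{-a}$. The result follows by choosing $K_4$ large and then $c_1$ small. ■

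### B. Error bound uniform in time

Let $\bar x_k$ be the trajectory of (1) with zero noise. Algorithm 2 uses a window of fixed length, preceded by an unobserved interval that washes out the initial condition.

**Algorithm 2** Annealed SPF

> **Input:** a contractive system, $0<\epsilon\le1/2$, and $N$
>
> Set $D=d/((1-\lambda)\epsilon)$, $W=\lceil K_5D^2\rceil$ and $n=2Wd$. At each time $k\ge1$:
>
> 1. If $k\le2W$, use the model from time $0$ and all measurements. Otherwise, restart the model from $\bar x_{k-2W}$ and use only $y_{k-W+1},\dots,y_k$.
> 2. Regard this as a one-block experiment of size $n$, adding unused noise coordinates if necessary.
> 3. Run Algorithm 1 independently $N$ times, with accuracy $\epsilon^2/100$.
> 4. Propagate each sampled noise sequence through (1) to obtain $x_k^i$.
>
> **Output:** $\pi_{k|k}^N=\frac1N\sum_{i=1}^N\delta_{x_k^i}$

*Theorem 4 (Time-uniform filtering):* There are universal $c_2,K_5>0$ with the following property. Consider a contractive saturated system without feedback such that $\Gamma^2\log D\le c_2$. Algorithm 2 uses at most $KND^{15}$ evaluations of the model functions per time step. For every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$,

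$$\sup_{k\ge1}\Big(\mathbb E\big|\pi^N_{k|k}(\varphi)-\pi_{k|k}(\varphi)\big|^2\Big)^{1/2}\le\epsilon+N^{-1/2}.\tag{27}$$

The expectation is over the algorithm and over data generated by the system.

*Proof:* We have $D\ge2$ and $n\le KD^3$. For small $c_2$, we have $\Gamma\le1$, and both Theorem 3 and (23) apply with error $\epsilon':=\epsilon^2/100$. Each evaluation of $f$ takes at most $2W$ model steps, which gives the cost. The particles are independent given the data, so it suffices to bound the $L^2$ norm of the conditional bias by $\epsilon$. For $k\le2W$ this follows from Theorem 3.

Let $k>2W$, $k_0=k-W$ and $\mathbf y=(y_{k_0+1},\dots,y_k)$. Let $\tilde x$ be the restarted trajectory, driven by the same process noise as $x$. Let $\tilde{\mathbb P}$ be the law under which $\mathbf y$ is generated from $\tilde x$. By (3), $\mathbb E|x_j-\bar x_j|\le\sqrt d/(1-\lambda)$. Consequently, with $\tau=\lambda^W\sqrt d/(1-\lambda)$, the two joint laws of the process noise and $\mathbf y$ are within $\tau$ in total variation, and $\mathbb E|x_k-\tilde x_k|\le\tau$.

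*Step 1: forgetting within the window.* For $k_0\le j<k$, define

$$\varphi_j(x)=\frac{\int\varphi(X_k)\Lambda\,d\gamma}{\int\Lambda\,d\gamma},\qquad\Lambda=\exp\Big(-\tfrac12\sum_{i=j+1}^k|y_i-h_i(X_i)|^2\Big).$$

Here $X$ starts from $x$ at time $j$, and the integral is over its noise. In either model, $\varphi_j$ gives the conditional mean of $\varphi$ at time $k$, given $\mathbf y$ and the noise before time $j$.

The function $\Lambda$ is Lipschitz in $x$, uniformly in the noise, so $\varphi_j$ is locally Lipschitz. Taking difference quotients shows that its pointwise Lipschitz constant at $\tilde x_j$ is at most

$$S_j:=1+2\ell_h\sum_{i>j}\lambda^{i-j}\,\tilde{\mathbb E}\big[|v_i|\ \big|\ \tilde x_j,\mathbf y\big].$$

In particular, $\tilde{\mathbb E}S_j^2\le(1+2\Gamma\sqrt d)^2\le9d$.

Put $\Psi=W^{-1}\sum_{j=k_0}^{k-1}\varphi_j(\tilde x_j)$. The map from the noise to the trajectory is $(1-\lambda)^{-1}$-Lipschitz, so

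$$|\nabla\Psi|^2\le\frac{1}{W^2(1-\lambda)^2}\sum_jS_j^2.$$

Given $\mathbf y$, the sequence $\varphi_j(\tilde x_j)$ is a $\tilde{\mathbb P}$-martingale. Its first term is therefore a conditional expectation of $\Psi$, and has no larger variance. With $m(\mathbf y)=\tilde{\mathbb E}[\varphi(\tilde x_k)\mid\mathbf y]$, inequality (23) gives

$$\tilde{\mathbb E}\big(\varphi_{k_0}(\tilde x_{k_0})-m\big)^2\le\frac{72d}{W(1-\lambda)^2}+\epsilon'\le\frac{72\epsilon^2}{K_5}+\epsilon'.\tag{28}$$

*Step 2: return to the true model.* Under $\mathbb P$, the left side of (28) increases by at most $4\tau$.

Multiply $\varphi(\tilde x_k)-\varphi_{k_0}(\tilde x_{k_0})$ by any sign determined by $\mathbf y$ and the noise before $k_0$. The product has mean zero under $\tilde{\mathbb P}$, and hence mean at most $4\tau$ under $\mathbb P$. It follows that $\mathbb E|\varphi_{k_0}(x_{k_0})-\varphi_{k_0}(\tilde x_{k_0})|\le5\tau$.

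By the Markov property, $\pi_{k|k}(\varphi)=\mathbb E[\varphi_{k_0}(x_{k_0})\mid y_1,\dots,y_k]$. By Theorem 3, the conditional mean of $\varphi(x_k^i)$ differs from $m$ by at most $2\sqrt{\epsilon'+\tau}$ in $L^2(\mathbb P)$. The bias is thus at most

$$\sqrt{10\tau}+\sqrt{72\epsilon^2/K_5+\epsilon'+4\tau}+2\sqrt{\epsilon'+\tau}.$$

Since $\tau/\epsilon^2\le D^3e^{-K_5D}$, this is at most $\epsilon$ for large $K_5$. ■

### C. Necessity of a gain bound

A *black-box sampler* receives the data and may evaluate $f$ at arbitrary arguments. Its other computations are unrestricted.

*Theorem 5 (Lower bounds):* As $n\to\infty$, there are two families of experiments of size $n$:

1) one-block experiments with $L\le K\log^6n$,
2) two-block experiments with $L^2\le K\log\log n/\log n$,

such that every black-box sampler making at most $n^{(\log n)/2}$ evaluations has $\mathbb E\|\nu_y-\pi_y\|_{\rm TV}\ge1-o(1)$ on some member of each family.

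*Proof:* Put $m=\lceil\log^2n\rceil$. Given a map $b:\mathbb R^n\to\{\pm1\}^m$, let $\rho(w)$ be the distance from $w$ to $\{w':b(w')\ne b(w)\}$. For a permutation $\sigma$ of $\{\pm1\}^m$, take as the last block

$$f_r(w)=\ell\,\rho(w)\,\sigma(b(w))/\sqrt m.$$

This map is $\ell$-Lipschitz. Indeed, $\rho$ is $1$-Lipschitz on each level set of $b$, and $\rho(w)+\rho(w')\le|w-w'|$ when $b(w)\ne b(w')$.

In both cases we arrange two properties. First, given the earlier data, $b(w)$ is uniform and independent of $\rho(w)$. Second, $\ell\rho(w)\ge m$ with probability $1-o(1)$.

These properties suffice. By the second, $\sigma(b(w))=\operatorname{sign}(y_r)$ with probability $1-o(1)$, and the same holds for an exact posterior sample. Now choose $\sigma$ uniformly. By the first property, the data reveal nothing about $(\sigma,b(w))$ beyond $\sigma(b(w))$. Each evaluation reveals at most one value of $\sigma$. A sampler making $q$ evaluations therefore satisfies the same equality with probability at most $(q+1)2^{-m}+o(1)=o(1)$. Some fixed $\sigma$ gives the stated error.

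For 1), let $b(w)$ consist of the signs of the first $m$ coordinates, and put $\ell=m^3$. Then $\rho(w)\ge m^{-2}$ with probability $1-O(1/m)$.

For 2), put $T^2=140\log m$ and $\ell^2=2T^2/\log n$. The first block measures $\ell|w_i|$ for $i\le n/2$. Each reading exceeds $T/\ell$ with probability at least $n^{-1/2}$. Thus, with probability $1-o(1)$, the indices of such readings supply $m$ disjoint groups of size $2m^{12}+1$. If they do not, set $f_2=0$; this affects the preceding probabilities by $o(1)$. Let $b(w)$ record the majority sign in each group.

Given $y_1$, the selected coordinates are independent and symmetric. Reversing all signs in one group gives the first property. Each selected $|w_i|$ is a Gaussian of mean at least $T/2$ and variance at most one, conditioned to be positive. For large $n$, it is below $1$ with probability at most $e^{-T^2/10}=m^{-14}$.

Hence, with probability $1-O(1/m)$, all selected magnitudes are at least $1$, and the sum of the signs in every group has magnitude at least $m^4$. Changing a majority then requires changing at least $m^4/2$ signs, so $\rho(w)\ge m^2/\sqrt2$. This proves the second property. The gain is $\sqrt2\,\ell$. ■

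### D. Practical considerations

*1) Meaning of the gain condition:* The condition limits the signal-to-noise ratio in each direction, but it allows a large total amount of information. For $f(w)=Lw$, the mutual information is $\frac n2\log(1+L^2)$. At the gain allowed by Theorem 3 with fixed $\epsilon$, importance sampling from the prior needs $\exp(\Omega(n/\log n))$ particles [4]. Unlike in [1], the saturation probabilities need not stay away from $0$ and $1$.

*2) The data must come from the model:* No analogue of Theorem 3 holds for all data, at any positive gain. Take $f(w)=L(1-|w-w_*|)_+$ with an unknown $w_*$. As $y\to\infty$, the posterior concentrates at $w_*$, which no bounded number of evaluations can locate.

*3) Limitations:* The constants and exponents are too large to serve as tuning rules. At a fixed gain, Theorem 3 guarantees accuracy only down to $ne^{-c_1/L^2}$. Theorem 4 needs $\lambda<1$, so it excludes integrators such as the scalar example of [1]. Whether a small *constant* gain suffices without feedback is not settled here. With feedback, Theorem 5 shows that it does not suffice for black-box samplers.

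## VI. SUMMARY

Convex saturation preserves the Lipschitz property of a model. We have shown that, with Gaussian noises and gain at most $c/\sqrt{\log(n/\epsilon)}$, this property makes posterior sampling possible at polynomial cost on data generated by the model.

In Section III we proved that high-probability local curvature along a gradually evolving sequence of posteriors implies a global weak Poincaré inequality. In Section IV we established that curvature one scale at a time. In Section V we derived a sampler, a time-uniform filter for contractive open-loop systems, and lower bounds. With feedback, the admissible gain for black-box samplers is determined up to a factor of order $\sqrt{\log\log n}$. Without feedback, it lies between constant multiples of $(\log n)^{-1/2}$ and $\log^6n$.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $d$, $n$ | state dimension, size of an experiment |
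| $r$, $N$ | number of measurement blocks, number of particles |
| $\Gamma$, $L$ | gain of a system, gain of an experiment |
| $a$ | logarithmic accuracy level |
| $\gamma$ | standard Gaussian measure |
| $\pi_y$, $\pi_t$ | posterior of the noise after full or partial disclosure |
| $\pi_{k\vert k}$ | posterior of the state at time $k$ |
| $\Lambda_t$ | likelihood of the partially disclosed data |
| $\beta(\mu)$, $\eta(\mu)$ | curvature defect, largest pocket mass |
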